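\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue,linkcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Neff}{\hat{\mathcal{N}}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\numberwithin{equation}{section}
\allowdisplaybreaks[4]

\begin{document}
\title{The price of unknown principal components\\ in distribution-free regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to absolute constants, the minimax prediction risk of linear regression in a Hilbert space when the slope lies in a ball, the response has bounded conditional second moment, and the design is restricted only by upper bounds on its covariance eigenvalues. With $n$ responses and $N\ge n$ design points, it is the risk of principal component regression (PCR) on the population components plus an explicit term of order $N^{-1/3}$. Uniform consistency is possible if and only if the eigenvalue bounds are square-summable. For ordinary PCR, whose worst-case risk we also determine, they have to be summable. Our optimal estimator is based on a trimmed two-sample PCA and is not computationally efficient. For bounded responses and eigenvalue bounds $j^{-\alpha}$ with $1/2<\alpha<1$, a convex program attains the optimal rate.
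\end{abstract}

\section{Introduction}
\subsection{Model}
Consider the linear model
\begin{equation}\label{EqModel}
Y=\langle f,X\rangle+\epsilon,\qquad \E(\epsilon|X)=0,
\end{equation}
where $f$ and $X$ belong to an infinite-dimensional separable Hilbert space $(\HH,\langle\cdot,\cdot\rangle)$ and $\E\|X\|^2<\infty$. The covariance operator $\Sigma=\E X\otimes X$, which we do not centre, has eigenvalues $\lambda_1\ge\lambda_2\ge\dots\ge0$. Out of $N$ independent copies of $(X,Y)$, we observe the design points $X_1,\dots,X_N$ and the first $n$ responses $Y_1,\dots,Y_n$, where $N\ge n\ge4$. The usual supervised problem is the case $N=n$.

Principal component regression (PCR) imitates an oracle which regresses on the leading eigenvectors of $\Sigma$. Wahl \cite{W18} showed that PCR matches the risk bound of this oracle if $X$ is sub-Gaussian and the eigenvalues decay regularly. We ask what it costs not to know the eigenvectors when the spectrum is arbitrary, the design is arbitrary, and any estimator may be used. Apart from \eqref{EqModel}, we need the following condition from distribution-free regression \cite{GKKW02,MVZ21}.

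\begin{assumption}\label{Ass}
We have $\E(Y^2|X)\le1$ almost surely.
\end{assumption}

The constant $1$ is a normalisation. Some bound on $\langle f,X\rangle$ is unavoidable, since otherwise the whole signal may be carried by an event too rare to be observed. Given $B>0$ and a non-increasing sequence $\ell=(\ell_j)$ of non-negative numbers, let $\mathcal P(\ell,B)$ be the set of all laws of $(X,Y)$ which satisfy \eqref{EqModel}, Assumption \ref{Ass},
\[
\|f\|\le B\qquad\text{and}\qquad\lambda_j\le\ell_j\quad\forall j\ge1.
\]
The sequence $\ell$ need not be summable. Our main result, Theorem \ref{ThmMinimax}, says that the minimax mean squared prediction error over $\mathcal P(\ell,B)$ is, up to absolute constants,
\begin{equation}\label{EqRate}
\rho_{n,N}=\min\bigg\{1,\ B^2\ell_1,\ \inf_{d\ge1}\bigg(B^2\ell_{d+1}+\frac dn+\Big(\frac{B^4}{N}\sum_{j>d}\ell_j^2\Big)^{1/3}\bigg)\bigg\}.
\end{equation}
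The first two terms in the infimum are the bias and the variance of the oracle. The third is the price of unknown principal components. We also determine the worst-case risk of ordinary PCR, and obtain three different thresholds for uniform consistency (Corollary \ref{CorThree}). The oracle needs $\ell_j\to0$, the best estimator needs $\sum\ell_j^2<\infty$, and PCR needs $\sum\ell_j<\infty$. For $\ell_j=j^{-\alpha}$ with $1/2<\alpha\le1$, for instance, the oracle rate can be attained without unlabelled data, although PCR is not uniformly consistent. All of these statements concern worst-case risks over $\mathcal P(\ell,B)$. Stronger source conditions and small noise asymptotics are not treated.

For sub-Gaussian designs, Hucker and Wahl \cite{HW23} replace the eigenvalue conditions of \cite{W18} by the effective rank condition $\sum_{j>d}\lambda_j\le cn\lambda_{d+1}$. Kim et al.\ \cite{KFBLW26} sharpen these bounds for independent coordinates, and show that for Gaussian designs a well-tuned PCR is within a constant of all monotone spectral filters. For bounded $\|X\|$, the standard risk bounds involve the effective dimension $\sum_j\lambda_j/(\lambda_j+\mu)$, see \cite{CDV07,DFH17,BM16}. They give no uniform guarantee if $\sum\ell_j=\infty$. Pathak, Wainwright, and Xiao \cite{PWX24} characterise the minimax risk for a known design distribution. Mourtada, Va\v{s}kevi\v{c}ius, and Zhivotovskiy \cite{MVZ21} allow arbitrary designs, with bounds in terms of the ambient dimension.

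It is known in more specific models that the sum of the eigenvalues can be traded for the sum of their squares. This is achieved by correcting the inflation of the empirical eigenvalues, see Dicker and Foster \cite{DF13}, Tsigler and Bartlett \cite{TB23}, and Zhao \cite{Z26}. These results concern Gaussian designs or independent coordinates, and rely on the concentration of the Gram matrix. The Hilbert--Schmidt condition also appears in the work of Koltchinskii and Gin\'e \cite{KG00} on spectra of kernel matrices with deleted diagonal. To our knowledge, neither the upper nor the lower bound behind the third term in \eqref{EqRate} was known.

\subsubsection*{Further notation}
We identify $g\in\HH$ with the function $g(x)=\langle g,x\rangle$ and write $\|\cdot\|_{L^2}$ for the norm of $L^2(\PP^X)$, so that $\|g\|_{L^2}=\|\Sigma^{1/2}g\|$. The truncation of a number or function $g$ is $[g]=\max(-1,\min(1,g))$. The regression function is $m(x)=\E(Y|X=x)$. Assumption \ref{Ass} implies $|m|\le1$, and \eqref{EqModel} means $m=f$. Operator norm and Hilbert--Schmidt norm are $\|\cdot\|_\infty$ and $\|\cdot\|_2$. Inequalities between operators refer to quadratic forms, and scalars stand for multiples of the identity. We fix an orthonormal basis $(e_j)$ of $\HH$. Unless stated otherwise, $c,C>0$ are absolute constants whose values may vary. Ties are broken in a measurable way.

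\subsection{Principal component regression and the oracle estimator}
Let $u_1,u_2,\dots$ be orthonormal eigenvectors corresponding to $\lambda_1,\lambda_2,\dots$. We write $P_{\le d}$ for the orthogonal projection onto $U_d=\operatorname{span}(u_1,\dots,u_d)$, and set $P_{>d}=1-P_{\le d}$ and
\[
\tau_d=\sum_{j>d}\lambda_j^2.
\]
The oracle estimator $\hat f_d^{oracle}$ is the least squares estimator of minimal norm on $U_d$. Let $(\hat\lambda_j,\hat u_j)$ be the eigenpairs of $\hat\Sigma=n^{-1}\sum_{i\le n}X_i\otimes X_i$. For $0\le d\le\operatorname{rank}\hat\Sigma$, the PCR estimator is
\begin{equation}\label{EqPCR}
\hat f_d^{PCR}=\sum_{j\le d}\frac1{n\hat\lambda_j}\sum_{i\le n}Y_i\langle X_i,\hat u_j\rangle\hat u_j.
\end{equation}
Our benchmark comes from the following result, which is \cite[Theorem 1]{MVZ21}.

\begin{lemma}\label{LemLS}
Let $(X,Y)$ satisfy Assumption \ref{Ass}, let $d\ge1$, and let $V\subseteq\HH$ be a subspace of dimension at most $d$. The least squares estimator $\hat g$ of minimal norm on $V$, computed from $t\ge0$ independent copies of $(X,Y)$, satisfies
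\[
\E\|[\hat g]-m\|_{L^2}^2\le\inf_{v\in V}\|v-m\|_{L^2}^2+\frac{8d}{t+1}.
\]
\end{lemma}

In particular, $[\hat f_d^{oracle}]$ has risk at most $\lambda_{d+1}\|f\|^2+8d/n$. With the best $d\ge0$, its risk on $\mathcal P(\ell,B)$ is at most $8\rho_n^{oracle}$, where
\begin{equation}\label{EqOracleRate}
\rho_n^{oracle}=\min\Big\{1,\ B^2\ell_1,\ \inf_{d\ge1}\Big(B^2\ell_{d+1}+\frac dn\Big)\Big\}.
\end{equation}

\subsection{Trimmed two-sample principal components}\label{SecPCA}
Let $X_1',\dots,X_M'$ and $X_1'',\dots,X_M''$ be independent copies of $X$. Define $S',S'':\HH\to\R^M$ by $S'g=M^{-1/2}(g(X_j'))_{j\le M}$ and $S''g=M^{-1/2}(g(X_i''))_{i\le M}$, and let
\[
G=S''S'^*=\big(M^{-1}\langle X_i'',X_j'\rangle\big)_{i,j\le M}.
\]
This is the cross data matrix of Yata and Aoshima \cite{YA10}. Unlike the Gram matrix, it contains no squared norms, and its entries satisfy $\E\langle X_i'',X_j'\rangle^2=\tr(\Sigma^2)$.

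For $I\subseteq\{1,\dots,M\}$, let $E_I$ be the corresponding coordinate projection. Given integers $d,k\ge1$, choose $(\hat I,\hat J)$ to minimise the $(d+1)$th singular value of $E_IGE_J$ subject to $|I^c|,|J^c|\le k$. Let $\Pi$ be the orthogonal projection onto the first $d$ right singular vectors of $E_{\hat I}GE_{\hat J}$, omitting those with singular value zero. Our substitute for $U_d$ is
\[
\hat V_{d,k}=S'^*\Pi\R^M\subseteq\HH,\qquad\dim\hat V_{d,k}\le d.
\]

\subsection{The estimator}\label{SecEst}
Set $M=\lfloor N/4\rfloor$ and $n_0=\lfloor n/4\rfloor$. The estimator has three steps, which use disjoint parts of the sample.

First, compute $\hat V_d=\hat V_{d,k}$ with $k=\lceil dN/n\rceil$ for $d=1,\dots,n$ from the last $2M$ design points.

Second, list the subsets of $\{1,\dots,n_0\}$ in uniformly random order $T_1,T_2,\dots$. For $a=(d,r)$, let $g_a$ be the truncated least squares estimator on $\hat V_d$ based on the observations in $T_r$. Fitting on random subsets in order to miss outliers goes back to Fischler and Bolles \cite{FB81}.

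Third, put $\Delta_{(d,r)}=d+\log(r(r+1))$, $\chi(t)=\operatorname{sign}(t)\log(1+|t|+t^2/2)$, and
\[
U(a,b)=\sum_{i=n_0+1}^{2n_0}\chi\Big(\frac{(Y_i-g_a(X_i))^2-(Y_i-g_b(X_i))^2}{32}\Big)+\Delta_a-\Delta_b.
\]
Let $\hat a$ minimise $\max_bU(a,b)$, in the spirit of \cite{AC11,BBS17}, and set $\hat m=g_{\hat a}$.

Thus $\hat m$ is a truncated linear function of a data-driven number of estimated components. It has no tuning parameters, but computing it as described takes exponential time.

\section{Analysis of the prediction error}

\subsection{Comparing empirical and population covariances}
With second moments alone, an empirical covariance operator need not be comparable to its expectation. The next two lemmas restore one inequality by discarding a few observations, and the other by discarding a small part of the population. In both, $Z_1,\dots,Z_M$ are independent with common law $\QQ$ on a separable Hilbert space, and $\mu>0$.

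Both proofs use barrier arguments in the tradition of \cite{BSS12,SV13}, with the following potential. If $A$ is positive and boundedly invertible and $A-M\mu$ is trace class, let $\Phi(A)=\tr\log(A/(M\mu))$. This logarithm of a Fredholm determinant is increasing in $A$, and
\begin{equation}\label{EqDet}
\Phi(A+K)-\Phi(A)=\tr\log(1+A^{-1/2}KA^{-1/2}).
\end{equation}
Statements like the first lemma are familiar from robust mean estimation, see e.g.\ \cite{DKP20}.

\begin{lemma}\label{LemUpper}
Suppose that $\Gamma=\E Z_1\otimes Z_1$ is trace class. Then there is a random set $I\subseteq\{1,\dots,M\}$ such that
\[
\frac1M\sum_{i\in I}Z_i\otimes Z_i\le3\Gamma+\mu\qquad\text{and}\qquad\E|I^c|\le\frac{4\tr(\Gamma)}\mu.
\]
\end{lemma}

\begin{proof}
Start from $A_0=M\mu$. At step $t$, put $A_t'=A_{t-1}+3\Gamma$ and $q_t=\langle Z_t,A_t'^{-1}Z_t\rangle$. If $q_t\le1/2$, include $t$ in $I$ and let $A_t=A_t'-Z_t\otimes Z_t$. Otherwise let $A_t=A_t'$. In both cases $A_t\ge A_t'/2$, so $A_t\ge2^{-t}M\mu$. The first claim is the inequality $A_M\ge0$.

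By \eqref{EqDet}, we have $\Phi(A_t')-\Phi(A_{t-1})\ge3\tr(A_t'^{-1}\Gamma)=3\E(q_t|Z_1,\dots,Z_{t-1})$. Since $\log(1-q)\ge-3q/2$ on $[0,1/2]$, we also have $\Phi(A_t)-\Phi(A_t')\ge-3q_t/2$. Hence
\[
\frac32\sum_{t\le M}\E q_t\le\E\Phi(A_M)\le\Phi(M\mu+3M\Gamma)\le\frac{3\tr(\Gamma)}\mu.
\]
The second claim follows from $|I^c|\le2\sum_tq_t$.
\end{proof}

\begin{lemma}\label{LemLower}
Let $k\ge0$ be an integer, $\hat\Gamma=M^{-1}\sum_{i\le M}Z_i\otimes Z_i$, and $\Neff=\tr(\hat\Gamma(\hat\Gamma+\mu)^{-1})$. For every $I\subseteq\{1,\dots,M\}$ with $|I^c|\le k$ there is a set $\Omega_I$, depending on $\QQ$ and the sample, such that
\[
\int_{\Omega_I}z\otimes z\,d\QQ(z)\le C\Big(\frac1M\sum_{i\in I}Z_i\otimes Z_i+\mu\Big),
\]
and these sets satisfy
\[
\E\max_{|I^c|\le k}\QQ(\Omega_I^c)\le C\,\frac{\E\Neff+k+1}M.
\]
\end{lemma}

Lemma \ref{LemLower} is proved in Appendix \ref{AppLower}. It needs no condition on $\QQ$. Reweighting as in \cite{CLMMPS15}, followed by a matrix Chernoff bound and a union bound over $I$, would attach logarithmic factors to both $\Neff$ and $k$. We have to avoid them in order to match the lower bounds.

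\subsection{Analysis of the bias}
The space $U_d$ approximates every $g\in\HH$ with squared error at most $\lambda_{d+1}\|g\|^2$. The following theorem gives a similar guarantee for $\hat V_{d,k}$ outside one exceptional set, which is the same for all $g$. It does not involve the responses.

\begin{thm}\label{ThmBias}
Suppose that $\E\|X\|^2<\infty$. Let $d,k,M\ge1$, and let $\mu>0$ satisfy $\mu\ge\max(\lambda_{d+1},\sqrt{\tau_d/k})$. Then there are a random variable $\kappa$ and a random set $\Omega\subseteq\HH$, determined by $\PP^X$ and the two samples of Section \ref{SecPCA}, such that
\[
\forall g\in\HH,\qquad\inf_{v\in\hat V_{d,k}}\int_\Omega(g-v)^2\,d\PP^X\le\kappa\|g\|^2,
\]
and
\[
\E\kappa\le C\mu,\qquad\E\,\PP^X(\Omega^c)\le C\,\frac{d+k}M.
\]
\end{thm}

\begin{proof}
\emph{Step 1: a good trimming exists.} For $l\ge0$, let $\nu_l=2^l\mu$. The vectors $\Sigma^{1/2}P_{>d}X_j'$ have covariance $\Sigma^2P_{>d}$. Lemma \ref{LemUpper} with parameter $\nu_l^2$ gives a set $J_l$ with
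\begin{equation}\label{EqCols}
\|\Sigma^{1/2}P_{>d}S'^*E_{J_l}\|_\infty^2\le4\nu_l^2,\qquad\E|J_l^c|\le4\tau_d/\nu_l^2\le4^{1-l}k.
\end{equation}
Given the $X_j'$, the vectors $E_{J_l}S'P_{>d}X_i''$ are i.i.d. Their covariance has norm at most $4\nu_l^2$ and trace at most $\|\Sigma^{1/2}P_{>d}S'^*\|_2^2$, whose expectation is $\tau_d$. A second application of Lemma \ref{LemUpper} gives a set $I_l$ with
\begin{equation}\label{EqRows}
\|E_{I_l}S''P_{>d}S'^*E_{J_l}\|_\infty^2\le13\nu_l^2,\qquad\E|I_l^c|\le4^{1-l}k.
\end{equation}
Let $L$ be the first $l$ with $|I_l^c|,|J_l^c|\le k$, and let $\nu=\nu_L$. By Markov's inequality, $\PP(L>l)\le8\cdot4^{-l}$, so that $\E\nu\le17\mu$. The matrix $S''P_{\le d}S'^*$ has rank at most $d$. Hence \eqref{EqRows} and the definition of $(\hat I,\hat J)$ imply
\begin{equation}\label{EqSing}
\|E_{\hat I}GE_{\hat J}(1-\Pi)\|_\infty^2\le13\nu^2.
\end{equation}

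\emph{Step 2: the exceptional set.} Let $J=\hat J\cap J_L$ and $A=P_{\le d}S'^*E_JS'P_{\le d}$. We apply Lemma \ref{LemLower} to the vectors $P_{\le d}X_j'\in U_d$, with parameters $\mu$ and $2k$. Here $\Neff\le d$. The lemma is uniform in the index set, so it applies to the random set $J$. We obtain $\Omega_1\subseteq\HH$ with $\E\,\PP^X(\Omega_1^c)\le C(d+k)/M$ and
\begin{equation}\label{EqOm1}
\forall h\in U_d,\qquad\int_{\Omega_1}h^2\,d\PP^X\le C\langle h,(A+\mu)h\rangle.
\end{equation}
Next, we condition on the $X_j'$ and apply Lemma \ref{LemLower} to the vectors $S'X_i''\in\R^M$, with parameters $\mu^2$ and $k$. Now $\hat\Gamma=G^*G$, and the Eckart--Young theorem gives
\begin{equation}\label{EqEffDim}
\E\Neff\le d+\mu^{-2}\E\|S''P_{>d}S'^*\|_2^2=d+\tau_d/\mu^2.
\end{equation}
This is at most $d+k$. We obtain $\Omega_2\subseteq\HH$ with $\E\,\PP^X(\Omega_2^c)\le C(d+k)/M$ and
\begin{equation}\label{EqOm2}
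\forall b\in\R^M,\qquad\int_{\Omega_2}(S'^*b)^2\,d\PP^X\le C\big(\|E_{\hat I}Gb\|^2+\mu^2\|b\|^2\big).
\end{equation}
Let $\Omega=\Omega_1\cap\Omega_2$.

\emph{Step 3: the approximation.} Given $g\in\HH$, put
\[
a=E_JS'(A+\nu)^{-1}P_{\le d}g,\qquad h=\nu(A+\nu)^{-1}P_{\le d}g\in U_d,\qquad v=S'^*\Pi a\in\hat V_{d,k}.
\]
Then $\|a\|^2\le\|A(A+\nu)^{-2}\|_\infty\|g\|^2\le\|g\|^2/(4\nu)$ and $P_{\le d}S'^*a=P_{\le d}g-h$. Therefore
\[
g-v=P_{>d}g-P_{>d}S'^*a+h+S'^*(a-\Pi a).
\]
We bound the integral over $\Omega$ of the square of each term. The first contributes at most $\lambda_{d+1}\|g\|^2\le\nu\|g\|^2$. Since $a$ is supported on $J_L$, the second contributes at most $4\nu^2\|a\|^2\le\nu\|g\|^2$ by \eqref{EqCols}. By \eqref{EqOm1}, the third contributes at most $C\langle h,(A+\nu)h\rangle\le C\nu\|g\|^2$. Since $a-\Pi a$ is supported on $\hat J$, the fourth contributes at most $C\nu^2\|a\|^2\le C\nu\|g\|^2$ by \eqref{EqSing} and \eqref{EqOm2}. This proves the theorem with $\kappa=C\nu$.
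\end{proof}

\subsection{Analysis of the regression step}
The set $\Omega$ is unknown, and Theorem \ref{ThmBias} says nothing about the size of $v$ on $\Omega^c$. Observations in $\Omega^c$ therefore act as outliers. We show that the last two steps of the estimator handle them at a cost of order $\PP^X(\Omega^c)$.

\begin{lemma}\label{LemSelect}
Grant Assumption \ref{Ass}, and let $D_a=\|g_a-m\|_{L^2}^2$. Conditionally on the candidates $g_a$, we have
\[
\E D_{\hat a}\le\min_a\Big(6D_a+\frac{128\Delta_a}{n_0}\Big).
\]
\end{lemma}

\begin{proof}
The variable $\xi=(Y-g_a(X))^2-(Y-g_b(X))^2$ satisfies $\E\xi=D_a-D_b$ and $\E\xi^2\le16\|g_a-g_b\|_{L^2}^2\le32(D_a+D_b)$. Since $e^{\chi(t)}\le1+t+t^2/2$ for all $t\in\R$, we get $\E e^{\chi(\xi/32)}\le\exp((3D_a-D_b)/64)$. Fix $a$ and let
\[
W=\log\sum_b\exp\big(U(a,b)+n_0D_b/64\big).
\]
Jensen's inequality and $\sum_be^{-\Delta_b}\le1$ give $\E W\le\Delta_a+3n_0D_a/64$. By the antisymmetry of $U$ and the definition of $\hat a$,
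\[
n_0D_{\hat a}/64\le W+U(\hat a,a)\le W+\max_bU(a,b)\le2W.\qedhere
\]
\end{proof}

\begin{proposition}\label{PropReg}
Grant Assumption \ref{Ass}, and condition on the last $2M$ design points. For every $d\le n$ and every measurable $\Omega\subseteq\HH$,
\[
\E\|\hat m-m\|_{L^2}^2\le C\Big(\inf_{v\in\hat V_d}\int_\Omega(v-m)^2\,d\PP^X+\PP^X(\Omega^c)+\frac dn\Big).
\]
\end{proposition}

\begin{proof}
As $|\hat m-m|\le2$, we may suppose that $\delta=\PP^X(\Omega^c)\le1/2$. Let $O=\{i\le n_0:X_i\notin\Omega\}$, and let $R$ be the first index with $T_R\cap O=\emptyset$. Exactly $2^{n_0-|O|}$ subsets avoid $O$, so
\[
\E(R|O)=\frac{2^{n_0}+1}{2^{n_0-|O|}+1}\le2^{|O|}.
\]
Thus $\E\log R\le n_0\delta$ and $\E\Delta_{(d,R)}\le d+1+2n_0\delta$.

Given $O$, the set $T_R$ is uniform among the subsets avoiding $O$. Hence $|T_R|$ is binomial with parameters $n_0$ and $(1-\delta)/2\ge1/4$, which gives $\E(|T_R|+1)^{-1}\le4/n_0$. Given $O$ and $T_R$, the observations in $T_R$ are i.i.d.\ from the law of $(X,Y)$ conditional on $X\in\Omega$. This law satisfies Assumption \ref{Ass} and has regression function $m$. By Lemma \ref{LemLS},
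\[
\E D_{(d,R)}\le\inf_{v\in\hat V_d}\int_\Omega(v-m)^2\,d\PP^X+\frac{32d}{n_0}+4\delta.
\]
It remains to use Lemma \ref{LemSelect} with $a=(d,R)$.
\end{proof}

\subsection{Bounds for the prediction error}
Theorem \ref{ThmBias} and Proposition \ref{PropReg} lead to the following oracle inequality, for which the linear model is not needed.

\begin{thm}\label{ThmUpper}
Let $(X,Y)$ satisfy $\E\|X\|^2<\infty$ and Assumption \ref{Ass}. Then the estimator of Section \ref{SecEst} satisfies
\[
\E\|\hat m-m\|_{L^2}^2\le C\inf_{g\in\HH}\inf_{d\ge1}\bigg(\|m-g\|_{L^2}^2+\lambda_{d+1}\|g\|^2+\frac dn+\Big(\frac{\|g\|^4\tau_d}N\Big)^{1/3}\bigg).
\]
\end{thm}

The cube root comes from balancing the two effects of trimming, which are the bias $\|g\|^2\sqrt{\tau_d/k}$ and the lost mass $k/N$.

\begin{proof}
For $k=\lceil dN/n\rceil$ we have $(d+k)/M\le Cd/n$. Using the set $\Omega$ from Theorem \ref{ThmBias} in Proposition \ref{PropReg}, we get for all $g\in\HH$ and $d\le n$
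\begin{equation}\label{EqPre}
\E\|\hat m-m\|_{L^2}^2\le C\bigg(\|m-g\|_{L^2}^2+\Big(\lambda_{d+1}+\sqrt{\frac{n\tau_d}{dN}}\Big)\|g\|^2+\frac dn\bigg).
\end{equation}
For $d>n$ this inequality is trivial. Given $d$ and $g$, let $\delta=(\|g\|^4\tau_d/N)^{1/3}$, and apply \eqref{EqPre} with $d'=d+\lceil n\delta\rceil$. We have $\lambda_{d'+1}\le\lambda_{d+1}$, $d'/n\le2d/n+\delta$, and $\|g\|^2\sqrt{n\tau_{d'}/(d'N)}\le\delta$.
\end{proof}

\section{Minimax bounds for the mean squared prediction error}

\subsection{The minimax risk}
\begin{thm}\label{ThmMinimax}
There are absolute constants $c,C>0$ such that, for every non-increasing non-negative sequence $\ell$, every $B>0$, and all $N\ge n\ge4$,
\[
c\rho_{n,N}\le\inf_{\tilde m}\sup_{\PP\in\mathcal P(\ell,B)}\E\|\tilde m-f\|_{L^2}^2\le C\rho_{n,N}.
\]
The infimum is over all, possibly randomised, estimators of the regression function. If the estimators may also depend on $\PP^X$, then the same holds with $\rho_n^{oracle}$ in place of $\rho_{n,N}$.
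\end{thm}

The lower bound rests on two constructions, both finite-dimensional, centred, and noiseless. Replacing $(X,f,\ell)$ by $(BX,f/B,B^2\ell)$, we may suppose that $B=1$. The first construction is standard.

\begin{lemma}\label{LemAtoms}
Let $B=1$ and $d\ge1$. The minimax risk is at least $\frac12\min(1,\ell_d,d/(2n))$, even if $\PP^X$ is known.
\end{lemma}

\begin{proof}
Let $\pi=\min(1,\ell_d,d/(2n))$. Let $X$ take each of the values $\pm\sqrt d\,e_j$, $j\le d$, with probability $\pi/(2d)$, and let $X=0$ otherwise. Take $f=d^{-1/2}\sum_{j\le d}\omega_je_j$ with independent uniform signs $\omega_j$, and $Y=f(X)$. All these laws belong to $\mathcal P(\ell,1)$. With probability at least $1-n\pi/d\ge1/2$, direction $j$ is absent from the labelled sample, and $\omega_j$ is then still uniform given the data. So the Bayes risk is at least $\pi/2$.
\end{proof}

In the second construction, $f$ is a direction of large variance, but a new design point has a good chance of being orthogonal to the whole sample.

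\begin{lemma}\label{LemHidden}
Let $B=1$ and $0<\pi\le\min(1,\ell_1/2)$. Let $1/16\ge\gamma_1\ge\dots\ge\gamma_p\ge0$ satisfy
\[
\pi\gamma_j\le\ell_{j+1}\quad\forall j\le p,\qquad s:=\sum_{j\le p}\gamma_j^2\ge\max(4N\pi,1/16).
\]
Then the minimax risk is at least $\pi/32$, even if all $N$ responses are observed.
\end{lemma}

\begin{proof}
Let $\xi,\zeta,\eta_1,\dots,\eta_p$ be independent, where $\xi$ is a uniform sign, and $\zeta$ and $\eta_j$ are Bernoulli variables with parameters $\pi$ and $\gamma_j/s\le1$. The variable $W=\sum_j\gamma_j\eta_j$ has mean $1$ and variance at most $\gamma_1\le1/16$. Hence $\zeta'=\zeta\mathbf 1(|W-1|\le1/2)$ equals $1$ with probability at least $3\pi/4$. For $\omega\in\{-1,1\}^p$, put
\[
X=\zeta'\xi\sqrt s\sum_{j\le p}\eta_j\omega_je_j,\qquad f=\frac1{2\sqrt s}\sum_{j\le p}\gamma_j\omega_je_j,\qquad Y=f(X)=\frac{\zeta'\xi W}2.
\]
Then $\|f\|=1/2$ and $|Y|\le1$. Moreover, $\zeta'=1$ implies $X\neq0$ and $|Y|\ge1/4$. Since $\zeta'\le\zeta$,
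\[
\Sigma\le\pi\Big(\sum_{j\le p}\gamma_je_j\otimes e_j+4f\otimes f\Big).
\]
By Weyl's inequality, $\lambda_1\le2\pi\le\ell_1$ and $\lambda_{j+1}\le\pi\gamma_j\le\ell_{j+1}$ for $j\le p$. So each $\omega$ defines a law in $\mathcal P(\ell,1)$.

Draw $\omega$ uniformly, and let $(X_0,Y_0)$ be a further copy of $(X,Y)$. Let $\mathcal A$ be the event that $X_0\neq0$ and that $X_0$ shares no non-zero coordinate with any of $X_1,\dots,X_N$. Then
\[
\PP(\mathcal A)\ge\frac{3\pi}4-N\pi^2\sum_{j\le p}\frac{\gamma_j^2}{s^2}\ge\frac\pi2.
\]
Condition on all Bernoulli variables, which determine $\mathcal A$. On $\mathcal A$, reverse the sign $\xi_0$ and the signs $\omega_j$ on the support of $X_0$. This preserves the joint law of the signs. It leaves the data and $X_0$ unchanged, and it turns $Y_0$ into $-Y_0$. Every estimator therefore satisfies $\E(\tilde m(X_0)-Y_0)^2\ge\E Y_0^2\mathbf 1_{\mathcal A}\ge\pi/32$.
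\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmMinimax}]
The zero estimator has risk at most $\min(1,B^2\ell_1)$. Together with Theorem \ref{ThmUpper} and Lemma \ref{LemLS}, this gives both upper bounds.

For the lower bounds, let $B=1$, let $\rho$ be the rate in question, and suppose that $\rho>0$. Put $d=\lceil n\rho/3\rceil$. If $\ell_d\ge\rho/3$, then Lemma \ref{LemAtoms} gives the lower bound $\rho/12$. Otherwise $d\ge2$, because $\ell_1\ge\rho$, and we have $\ell_d+(d-1)/n<2\rho/3$. This is impossible for $\rho=\rho_n^{oracle}$, which settles the case of known $\PP^X$. For $\rho=\rho_{n,N}$, it forces
\[
\sum_{j\ge d}\ell_j^2\ge N\rho^3/27.
\]
If $N\rho<100$, then Lemma \ref{LemAtoms} with $d=1$ gives the lower bound $\rho/400$. If $N\rho\ge100$, take $\pi=\rho/4000$ and $\gamma_j=\ell_{d+j-1}/(6\rho)\le1/18$. As $\sum_{j\ge1}\gamma_j^2\ge N\rho/972$, there is a finite $p$ with $s\ge N\rho/1000$. All conditions of Lemma \ref{LemHidden} hold, and the claim follows.
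\end{proof}

\subsection{The worst-case risk of PCR}
Lemma \ref{LemLower} also yields a distribution-free bound for ordinary PCR, and this bound cannot be improved. Let
\[
\rho_n^{PCR}=\min\bigg\{1,\ B^2\ell_1,\ \inf_{d\ge1}\bigg(\frac dn+\Big(\frac{B^2}n\sum_{j>d}\ell_j\Big)^{1/2}\bigg)\bigg\}.
\]

\begin{thm}\label{ThmPCR}
For all $\ell$, $B$, and $n\ge4$, the estimator \eqref{EqPCR}, which uses the $n$ labelled observations, satisfies
\[
c\rho_n^{PCR}\le\inf_{\hat d}\sup_{\PP\in\mathcal P(\ell,B)}\E\big\|[\hat f_{\hat d}^{PCR}]-f\big\|_{L^2}^2\le C\rho_n^{PCR},
\]
where the infimum is over all data-dependent choices of the dimension.
\end{thm}

The proof is given in Appendix \ref{AppPCR}. Truncation can only reduce the error, so the lower bound also holds without it. Comparing the three rates, we obtain:

\begin{corollary}\label{CorThree}
Fix $\ell$ and $B$, and let $n\to\infty$ with arbitrary finite $N=N(n)\ge n$. The worst-case risk over $\mathcal P(\ell,B)$ tends to zero
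\begin{itemize}
\item[(a)] for the best truncated oracle estimator if and only if $\ell_j\to0$,
\item[(b)] for the best estimator if and only if $\sum_j\ell_j^2<\infty$,
\item[(c)] for the best truncated PCR estimator if and only if $\sum_j\ell_j<\infty$.
\end{itemize}
\end{corollary}

\subsection{A convex estimator}
We do not know whether $\rho_{n,N}$ can be attained in polynomial time for every $\ell$. For bounded responses, a convex program reaches the threshold in Corollary \ref{CorThree}(b).

In this subsection, let $M=\lfloor n/2\rfloor$ and $X_j'=X_{M+j}$ for $j\le M$. We use the features $\phi_i=S'X_i\in\R^M$, that is, inner products with independent landmarks as in \cite{BBS08}. Let $\Psi$ be the Huber function with $\Psi(0)=0$ and $\Psi'(t)=\max(-30,\min(30,t))$. For $\mu>0$, let $\hat a_\mu$ minimise
\begin{equation}\label{EqHuber}
\sum_{i\le M}\big(\Psi(\langle a,\phi_i\rangle)-Y_i\langle a,\phi_i\rangle\big)+\frac{(M+1)\mu^2}2\|a\|^2,\qquad a\in\R^M.
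\end{equation}

\begin{thm}\label{ThmConvex}
Suppose that \eqref{EqModel} holds with $|Y|\le1$. Then, for every $\mu>0$,
\[
\E\big\|[S'^*\hat a_\mu]-f\big\|_{L^2}^2\le C\bigg(\mu\|f\|^2+\frac1n\sum_{j\ge1}\min\Big(\frac{\lambda_j}\mu,\frac{\lambda_j^2}{\mu^2}\Big)\bigg).
\]
\end{thm}

The proof is given in Appendix \ref{AppConvex}. In particular, for square-summable $\ell$, a suitable $\mu$ gives risk at most $C(B^4\sum_j\ell_j^2/n)^{1/3}$ for all laws in $\mathcal P(\ell,B)$ with $|Y|\le1$.

\subsection{Applications}
In the first two examples we take $B=1$. The symbol $\asymp$ hides constants depending at most on $\alpha$.

\subsubsection{Polynomial decay}
Let $\ell_j=j^{-\alpha}$ with $\alpha>1/2$. For $d\asymp n^{1/(\alpha+1)}$ we have $(d^{1-2\alpha}/n)^{1/3}\asymp d^{-\alpha}$. Hence
\[
\rho_{n,N}\asymp\rho_n^{oracle}\asymp n^{-\alpha/(\alpha+1)}\qquad\forall N\ge n.
\]
For $\alpha>1$, truncated PCR attains this rate. This extends the rate obtained in \cite{W18,HW23} for $\|f\|\le1$ from sub-Gaussian to arbitrary designs, at the expense of Assumption \ref{Ass}. For $1/2<\alpha\le1$, the worst-case risk of PCR is bounded away from zero. For bounded responses, Theorem \ref{ThmConvex} with $\mu=n^{-\alpha/(\alpha+1)}$ gives the optimal rate if $1/2<\alpha<1$. At $\alpha=1$, the choice $\mu=\sqrt{\log(n)/n}$ loses at most a factor of order $\sqrt{\log n}$.

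For $0<\alpha<1/2$, the ambient dimension enters. If $\ell_j=j^{-\alpha}\mathbf 1(j\le p)$ with $p\ge2n$, then
\[
\rho_{n,N}\asymp\min\Big\{1,\ n^{-\alpha/(\alpha+1)}+\big(p^{1-2\alpha}/N\big)^{1/3}\Big\}.
\]
As $n\to\infty$, the oracle rate is thus attainable if and only if $N$ is at least of order $p^{1-2\alpha}n^{3\alpha/(\alpha+1)}$.

\subsubsection{The spiked case}
Let $\ell$ consist of $r\ge1$ entries equal to $1$, followed by $p\ge2n$ entries equal to $\theta\le1$, and then zeros. Then
\[
\rho_{n,N}\asymp\min\Big\{1,\ \frac rn+\theta+\Big(\frac{p\theta^2}N\Big)^{1/3}\Big\},\qquad\rho_n^{PCR}\asymp\min\Big\{1,\ \frac rn+\Big(\frac{p\theta}n\Big)^{1/2}\Big\}.
\]
For $r=1$, $\theta=1/n$, $p=n^2$, and $N=n$, the rates of the oracle, the best estimator, and PCR are $n^{-1}$, $n^{-1/3}$, and $1$. Matching the oracle takes of order $n^3$ design points.

\subsubsection{Bounded kurtosis}
Suppose that $\E g(X)^4\le K\|g\|_{L^2}^4$ for all $g\in\HH$. By the Cauchy--Schwarz inequality, $\|g\|_{L^2}^2\le2\int_\Omega g^2\,d\PP^X$ whenever $\PP^X(\Omega^c)\le1/(4K)$. Theorem \ref{ThmBias} and Markov's inequality then give constants $c,C$, depending only on $K$, with the following property. If $1\le d\le cM$ and $k=\lceil cM\rceil$, then with probability at least $0.9$,
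\[
\forall g\in\HH,\qquad\inf_{v\in\hat V_{d,k}}\|g-v\|_{L^2}^2\le C\Big(\lambda_{d+1}+\sqrt{\tau_d/M}\Big)\|g\|^2.
\]
Assumption \ref{Ass} is not needed here. So $\hat V_{d,k}$ has the worst-case approximation error of $U_d$, up to a constant, once $\sum_{j>d}(\lambda_j/\lambda_{d+1})^2\le M$. The condition for PCR in \cite{HW23} involves the same sum without the squares.

\appendix
\section{Additional proofs}

\subsection{Proof of Lemma \ref{LemLower}}\label{AppLower}
Let $(z_t)$ be a finite adapted sequence with values in $[0,1]$, and let $b_t$ be the conditional mean of $z_t$ given the past. For $u\ge0$, each of the inequalities
\begin{equation}\label{EqMart}
\sum_tz_t\le2\sum_tb_t+u,\qquad\sum_tb_t\le2\sum_tz_t+2u
\end{equation}
holds with probability at least $1-e^{-u}$. Indeed, $e^z\le1+2z$ and $e^{-z}\le1-z/2$ on $[0,1]$, so $\exp\sum_t(z_t-2b_t)$ and $\exp\sum_t(b_t/2-z_t)$ have mean at most one.

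If $M<8$ or $k>M/4$, we can take $\Omega_I=\emptyset$. Otherwise let $r=\lfloor M/8\rfloor\ge M/16$. Put $A_t=M\mu+\sum_{i\le t}Z_i\otimes Z_i$. For a positive invertible operator $A$, let
\[
\psi_A(z)=\frac{\langle z,A^{-1}z\rangle}{1+\langle z,A^{-1}z\rangle}=\langle z,(A+z\otimes z)^{-1}z\rangle\in[0,1).
\]
This is decreasing in $A$. We write $\QQ\psi_A$ for its integral.

\emph{Step 1: leverage of new observations.} We combine a backward and a forward martingale, as in \cite{ACSZ23}. Let $\mathcal G_t$ be generated by the unordered sample $Z_1,\dots,Z_t$ and by $Z_{t+1},\dots,Z_M$. The variable $\psi_{A_{t-1}}(Z_t)=\langle Z_t,A_t^{-1}Z_t\rangle$ is $\mathcal G_{t-1}$-measurable. By exchangeability, its mean given $\mathcal G_t$ is $t^{-1}\tr(1-M\mu A_t^{-1})\le\Neff/t$. We use \eqref{EqMart} once in reversed time and twice in forward time. With probability at least $1-3e^{-u}$, this gives successively
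\[
\sum_{t=r+1}^{2r}\psi_{A_{t-1}}(Z_t)\le2\Neff+u,\qquad r\,\QQ\psi_{A_{2r}}\le\sum_{t=r+1}^{2r}\QQ\psi_{A_{t-1}}\le4\Neff+4u,
\]
and
\begin{equation}\label{EqLev}
\sum_{t=2r+1}^{3r}\psi_{A_{2r}}(Z_t)\le8\Neff+9u.
\end{equation}

\emph{Step 2: one exceptional set.} In this step, sums run over $2r<t\le3r$. Starting from $H_{2r}=A_{2r}$, define
\[
w_t=1-\psi_{H_{t-1}},\qquad K_t=\int w_t(z)\,z\otimes z\,d\QQ(z),
\]
\[
H_t=H_{t-1}-K_t/8+w_t(Z_t)Z_t\otimes Z_t.
\]
Since $w_t(z)\langle z,H_{t-1}^{-1}z\rangle=\psi_{H_{t-1}}(z)$, we have
\[
b_t:=\tr(H_{t-1}^{-1}K_t)=\QQ\psi_{H_{t-1}}\le1.
\]
Thus $K_t$ is trace class, $K_t\le H_{t-1}$, and $H_t\ge(7/8)H_{t-1}$. In particular $H_{3r}\ge0$, which implies $\sum_tK_t\le8A_{3r}$. The set $\Omega=\{z:\sum_tw_t(z)\ge r/2\}$ therefore satisfies
\begin{equation}\label{EqOmega}
\int_\Omega z\otimes z\,d\QQ(z)\le\frac2r\sum_tK_t\le\frac{256}MA_{3r},\qquad\QQ(\Omega^c)\le\frac2r\sum_tb_t.
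\end{equation}
Let $z_t=\psi_{H_{t-1}}(Z_t)$, which has conditional mean $b_t$. We apply \eqref{EqDet} first to the subtraction of $K_t/8$ and then to the rank-one update. Using $\log(1-x)\ge-8x/7$ on $[0,1/8]$, we get
\[
\Phi(H_t)-\Phi(H_{t-1})\ge-b_t/7+\log(1+z_t)\ge-b_t/7+z_t/2.
\]
For an upper bound, let $\tilde H_t=A_{2r}+\sum_{i=2r+1}^tw_i(Z_i)Z_i\otimes Z_i$. This operator dominates both $H_t$ and $A_{2r}$, so
\begin{align*}
\Phi(\tilde H_t)-\Phi(\tilde H_{t-1})&\le w_t(Z_t)\langle Z_t,\tilde H_{t-1}^{-1}Z_t\rangle\\
&\le\min\big(1,\langle Z_t,A_{2r}^{-1}Z_t\rangle\big)\le2\psi_{A_{2r}}(Z_t).
\end{align*}
We sum both estimates and use $\Phi(H_{3r})\le\Phi(\tilde H_{3r})$. On the event \eqref{EqLev}, this yields
\[
\frac12\sum_tz_t-\frac17\sum_tb_t\le16\Neff+18u.
\]
By \eqref{EqMart}, $\sum_tz_t\ge\frac12\sum_tb_t-u$ with probability at least $1-e^{-u}$. When both inequalities hold, $\sum_tb_t\le180(\Neff+u)$. Hence there is an absolute constant $C_0$ such that
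\begin{equation}\label{EqTail}
\PP\big(\QQ(\Omega^c)>C_0(\Neff+u)/M\big)\le4e^{-u}.
\end{equation}

\emph{Step 3: uniformity in $I$.} We use a subsampling argument in the style of \cite{CS89}. For an injection $\iota:\{1,\dots,3r\}\to\{1,\dots,M\}$, let $\Omega^\iota$ be the set constructed from $Z_{\iota(1)},\dots,Z_{\iota(3r)}$. As $\Neff$ is symmetric in the sample, \eqref{EqTail} holds for each $\Omega^\iota$. Among the $\iota$ with range in $I$, choose one which maximises $\QQ(\Omega^\iota)$, and let $\Omega_I$ be the corresponding set. The first claim of the lemma follows from \eqref{EqOmega}.

If $|I^c|\le k$, then the proportion of injections with range in $I$ is
\[
\prod_{0\le i<|I^c|}\frac{M-3r-i}{M-i}\ge4^{-k}.
\]
So if $\QQ(\Omega_I^c)>C_0(\Neff+u)/M$ for some $I$, then the same inequality holds for at least a proportion $4^{-k}$ of all sets $\Omega^\iota$. By Markov's inequality and \eqref{EqTail}, this has probability at most $4^{k+1}e^{-u}$. Integrating over $u$ gives the second claim.\qed

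\subsection{Proof of Theorem \ref{ThmPCR}}\label{AppPCR}
Let $B=1$, $\rho=\rho_n^{PCR}$, and $t_d=\sum_{j>d}\ell_j$.

\emph{Upper bound.} The choice $\hat d=0$ has risk at most $\min(1,\ell_1)$. For $\mu>0$, let $\hat d=|\{j:\hat\lambda_j\ge\mu\}|$ and $h=\hat f_{\hat d}^{PCR}-f$. Given the design, the coefficient $\langle h,\hat u_j\rangle$ has second moment at most $1/(n\hat\lambda_j)$ for $j\le\hat d$. On the orthogonal complement of these eigenvectors, $h$ agrees with $-f$. Hence
\[
\E\big(\langle h,(\hat\Sigma+\mu)h\rangle|X_1,\dots,X_n\big)\le2\mu+2\hat d/n\le2\mu+4\Neff/n,
\]
where $\Neff=\tr(\hat\Sigma(\hat\Sigma+\mu)^{-1})$. For every $d\ge1$,
\[
\E\Neff\le d+\mu^{-1}\E\tr(P_{>d}\hat\Sigma)\le d+t_d/\mu.
\]
Apply Lemma \ref{LemLower} to $X_1,\dots,X_n$ with $k=0$, and bound the squared error of the truncated estimator by $4$ on the exceptional set. The risk is then at most $C(\mu+d/n+t_d/(n\mu))$. It remains to optimise over $\mu$ and $d$.

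\emph{Lower bound.} If $n\rho<2$, use Lemma \ref{LemAtoms} with $d=1$. Otherwise let $d=\lfloor n\rho/2\rfloor\ge n\rho/4$. The definition of $\rho$ gives $t_d\ge n\rho^2/4$. Put $\gamma_j=\min(1,\ell_j/\rho)$. Distinguishing the cases $\ell_{d+1}\ge\rho$ and $\ell_{d+1}<\rho$, we find $\sum_{j\ge2}\gamma_j\ge\min(d,t_d/\rho)\ge n\rho/4$. Choose $p$ such that $T=\sum_{j=2}^p\gamma_j\ge n\rho/5$.

Let $\pi=c_0\rho$ with a small absolute constant $c_0\le1$, and set
\[
X=\zeta(\xi e_1+Z),\qquad f=e_1,\qquad Y=\zeta\xi.
\]
Here $\zeta,\xi,Z$ are independent, $\zeta$ is Bernoulli with parameter $\pi$, $\xi$ is a uniform sign, and $Z$ is centred Gaussian with covariance $\sum_{j=2}^p\gamma_je_j\otimes e_j$. This law belongs to $\mathcal P(\ell,1)$ and has $\lambda_1=\pi$. Since $\E\|Z\|^4\le3T^2$, H\"older's inequality gives $\E\|Z\|\ge\sqrt{T/3}$.

Number the non-zero observations $1,\dots,K$. The covariance of $Z$ has norm at most one. Given $K$, the general matrix deviation inequality \cite[Theorem 11.1.5]{V18} therefore states that
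\[
\E\sup_{a\in\R^K,\,\|a\|=1}\bigg|\Big\|\sum_{i\le K}a_iZ_i\Big\|-\E\|Z\|\bigg|\le C\sqrt K.
\]
By Markov's inequality, with probability at least $1/2$ we have $K\le4n\pi$ and the supremum is at most $4C\sqrt{n\pi}$. If $c_0$ is small enough, then on this event every $x=\sum_{i\le K}a_iX_i$ satisfies
\[
\|x\|\ge\Big\|\sum_{i\le K}a_iZ_i\Big\|\ge2\sqrt K\|a\|\ge2|\langle x,e_1\rangle|.
\]
There is no noise, so each PCR estimator is the orthogonal projection of $e_1$ onto a subspace of the span of the data. Its norm is thus at most $1/2$, and its $L^2$ norm, with or without truncation, is at most $\sqrt\pi/2$. As $\|f\|_{L^2}=\sqrt\pi$, the risk is at least $\pi/8$.\qed

\subsection{Proof of Theorem \ref{ThmConvex}}\label{AppConvex}
Let $d=|\{j:\lambda_j>\mu\}|\ge0$ and
\[
\delta=\mu\|f\|^2+\frac1M\Big(\frac1\mu\sum_{j\le d}\lambda_j+\frac{\tau_d}{\mu^2}\Big).
\]
We have to bound the risk by $C\delta$. For $|y|\le1$, the function $D(t,y)=\Psi(t)-yt+y^2/2$ is convex in $t$ and has the $1$-Lipschitz derivative $\Psi'(t)-y$. Its minimum is $D(y,y)=0$. Hence
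\begin{equation}\label{EqD}
(\Psi'(t)-y)^2\le2D(t,y)\le(t-y)^2,\qquad D(t+s,y)\le2D(t,y)+s^2.
\end{equation}
Put $\mathcal D(g)=\int D(g(x),f(x))\,d\PP^X(x)$.

\emph{Step 1: approximation.} We construct $a\in\R^M$, depending on the data only through the landmarks, such that
\begin{equation}\label{EqComp}
\E\big(\mathcal D(S'^*a)+\mu^2\|a\|^2\big)\le C\delta.
\end{equation}
To this end, run stochastic gradient descent for $\mathcal D$ on $U_d$ with step size $\eta=1/(M\mu)$:
\[
h_0=0,\qquad r_j(x)=f(x)-\Psi'(h_{j-1}(x)),\qquad h_j=h_{j-1}+\eta r_j(X_j')P_{\le d}X_j'.
\]
We have $|r_j|\le31$. Expanding $\|h_j-P_{\le d}f\|^2$, using convexity, and summing over $j$, we get
\[
\frac1M\sum_{j\le M}\E\mathcal D(h_{j-1})\le\mathcal D(P_{\le d}f)+\frac{\|f\|^2}{2\eta M}+\frac{31^2\eta}2\sum_{j\le d}\lambda_j\le C\delta.
\]
By \eqref{EqD}, it follows that $M^{-1}\sum_j\E\|r_j\|_{L^2}^2\le C\delta$. Set $a_j=\eta\sqrt M(1-j/M)r_j(X_j')$. Then $\mu^2\E\|a\|^2\le C\delta$. Moreover, $P_{\le d}S'^*a=M^{-1}\sum_jh_{j-1}$, so $\E\mathcal D(P_{\le d}S'^*a)\le C\delta$ by convexity. For the remaining part, write
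\[
\Sigma^{1/2}P_{>d}S'^*a=\eta\sum_{j\le M}(1-j/M)\,r_j(X_j')\,\Sigma^{1/2}P_{>d}X_j'.
\]
Given the past, the $j$th summand has second moment at most $31^2\tau_d$. By the Cauchy--Schwarz inequality, its mean has norm at most $\lambda_{d+1}\|r_j\|_{L^2}\le\mu\|r_j\|_{L^2}$. Separating the conditional means from the martingale differences gives
\[
\E\|P_{>d}S'^*a\|_{L^2}^2\le\frac2M\sum_{j\le M}\E\|r_j\|_{L^2}^2+C\eta^2M\tau_d\le C\delta.
\]
Now \eqref{EqComp} follows from the last inequality in \eqref{EqD}.

\emph{Step 2: leave-one-out stability.} Add a fresh copy of $(X,Y)$ to the $M$ observations in \eqref{EqHuber}, and from now on give it the index $0$. Let $F$ be the criterion \eqref{EqHuber} with the sum extended to $0\le i\le M$, and let $F_i$ be $F$ without its $i$th summand. Denote their minimisers by $\tilde a$ and $a^{(i)}$, and put
\[
\tilde y_i=\langle\tilde a,\phi_i\rangle,\qquad y_i=\Psi'(\langle a^{(i)},\phi_i\rangle),\qquad D_i=D(\tilde y_i,f(X_i)).
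\]
Let $I=\{i:|\tilde y_i|\le29\}$, $A=(M+1)\mu^2+\sum_{i\in I}\phi_i\otimes\phi_i$, and $\theta_i=\langle\phi_i,A^{-1}\phi_i\rangle$. The sum $\sum_{i\in I}\theta_i$ is at most the quantity $\Neff$ formed from $\phi_0,\dots,\phi_M$ with parameter $\mu^2$. As in \eqref{EqEffDim}, its expectation is at most $d+\tau_d/\mu^2\le M\delta$.

Write $\|b\|_A^2=\langle b,Ab\rangle$. If $\|b\|_A\le1$, then $|\langle b,\phi_j\rangle|\le1$ for all $j\in I$, so these summands of $F(\tilde a+b)$ stay in the quadratic range of $\Psi$. The other summands are convex. Thus $F(\tilde a+b)-F(\tilde a)\ge\|b\|_A^2/2$. Each summand is $31$-Lipschitz in the fitted value, and so
\[
F_i(\tilde a+b)-F_i(\tilde a)\ge\|b\|_A^2/2-31\sqrt{\theta_i}\,\|b\|_A\qquad\text{if }\|b\|_A\le1.
\]
Let $i\in I$. If $62\sqrt{\theta_i}<1$, the convexity of $F_i$ gives $\|a^{(i)}-\tilde a\|_A\le62\sqrt{\theta_i}$, and hence $|y_i-\tilde y_i|\le62\theta_i$. Otherwise $|y_i-\tilde y_i|\le60\le C\theta_i$. For $i\notin I$, we have $D_i\ge\Psi(\tilde y_i)-|\tilde y_i|\ge13|\tilde y_i|$ and $|y_i-\tilde y_i|\le3|\tilde y_i|\le D_i/4$. Altogether,
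\begin{equation}\label{EqStab}
\E\sum_i|y_i-\tilde y_i|\le CM\delta+\frac14\E\sum_iD_i.
\end{equation}

\emph{Step 3: conclusion.} With $a$ from Step 1, the inequality $F(\tilde a)\le F(a)$ reads
\[
\sum_iD_i\le\sum_iD(\langle a,\phi_i\rangle,f(X_i))+\frac{(M+1)\mu^2}2\big(\|a\|^2-\|\tilde a\|^2\big)+\sum_i\epsilon_i\big(\tilde y_i-\langle a,\phi_i\rangle\big).
\]
Neither $\langle a,\phi_i\rangle$ nor $y_i$ depends on $Y_i$, so $\E\epsilon_i\langle a,\phi_i\rangle=\E\epsilon_iy_i=0$. Using $|\epsilon_i|\le2$, \eqref{EqComp}, and \eqref{EqStab}, we get
\[
\E\sum_iD_i\le CM\delta+2\E\sum_i|y_i-\tilde y_i|\le CM\delta+\frac12\E\sum_iD_i.
\]
These expectations are finite, because $F(\tilde a)\le F(0)$ implies $\|\tilde a\|\le1/\mu$. Hence both $\E\sum_iD_i$ and $\E\sum_i|y_i-\tilde y_i|$ are at most $CM\delta$. Finally, $|y_i-\Psi'(\tilde y_i)|\le\min(60,|y_i-\tilde y_i|)$, so \eqref{EqD} gives
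\[
\big([\langle a^{(i)},\phi_i\rangle]-f(X_i)\big)^2\le(y_i-f(X_i))^2\le4D_i+120|y_i-\tilde y_i|.
\]
By exchangeability, the expectation of the left-hand side equals the risk of $[S'^*\hat a_\mu]$ for every $i$. Averaging over $i$ completes the proof.\qed

\end{document}
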